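\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\e}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathsf T}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\cW}{\mathcal W}
\newcommand{\cC}{\mathcal C}
\newcommand{\tO}{\widetilde O}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\defect}{def}

\title{The Cost of Middle-Rank Additive Gaussian Processes:\\
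A Multilevel Preconditioner and a Conditional Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Additive kernel matrices can be multiplied with vectors in nearly linear time, but iterative solvers for them slow down at intermediate length-scales. This paper studies how much of the slowdown can be removed. For a fixed number of $d$-dimensional feature windows with Gaussian or Mat\'ern($\nu$) kernels, we construct a randomized multilevel preconditioner and bound its arithmetic cost in terms of the sample size $n$, the length-scale and the signal-to-noise ratio $\gamma$. For three or more windows, we show that the same problem encodes arbitrary sparse linear systems whose conjugate gradient cost equals this bound up to logarithms, whenever the bound is polynomially superlinear. The encoding works even if every window sees an exactly equispaced grid. If conjugate gradients have the optimal exponent for general sparse systems, our bound therefore has the optimal worst-case exponent, for hyperparameters that are powers of $n$ with $\gamma\le\sqrt n$. For equispaced windows the answer changes at $\nu=d/2$. Up to this smoothness the cost is almost linear for all polynomially bounded $\gamma$. Above it, under the same hypothesis, no method removes the slowdown.
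\end{abstract}

\noindent\textbf{Key words.} Gaussian process, additive kernel, preconditioning, lower bound, sparse linear system

\noindent\textbf{MSC codes.} 65F08, 65F10, 65Y20, 68Q17

\section{Introduction}\label{sec:intro}

An \textit{additive Gaussian process} (GP) models a function of many features as a sum of independent GPs, each depending on a small window of features. We consider $P$ disjoint windows $\cW_1,\dots,\cW_P$ of dimension $d$ and data points $\bm x_1,\dots,\bm x_n\in[0,1)^{Pd}$. After division by the noise variance $\sigma_\varepsilon^2$, the linear system that underlies training and prediction is
\begin{equation}\label{eq:system}
\hat K\bm\alpha=Y,\qquad \hat K=I+\gamma K,\qquad K=\sum_{s=1}^PK_s,\qquad
(K_s)_{ij}=\kappa\Bigl(\frac{\bm x_i^{\cW_s}-\bm x_j^{\cW_s}}{\ell}\Bigr).
\end{equation}
Here $\ell$ is the length-scale, $\gamma=\sigma_f^2/\sigma_\varepsilon^2\ge1$ is the signal-to-noise ratio, and $\kappa$ is the Mat\'ern kernel of order $\nu\in(0,\infty)$ or the Gaussian kernel, for which we write $\nu=\infty$.

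Wagner, Xu, Nestler, Xi and Stoll \cite{WXNXS} solve \eqref{eq:system} by the conjugate gradient (CG) method and accelerate each product with the non-equispaced fast Fourier transform (NFFT). They observe that the iteration count peaks in a ``middle rank'' range of length-scales. Their preconditioner \texttt{AAFN} lowers this peak, more so for the Mat\'ern($\frac12$) kernel than for the Gaussian kernel. Since the products already have nearly linear cost, the remaining question is how far the peak can be lowered by any method.

In this paper, we answer this question in the worst case over the data, relative to the cost of general sparse linear systems. Let
\[
r=n\ell^d,\qquad 1\le r\le n,
\]
be the average number of points in a cube of side $\ell$ within one window. We consider \textit{arbitrary designs} and \textit{Latin designs}. In a Latin design, the $n$ points seen by each window form the same equispaced grid, in an arbitrary order. Define
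\begin{equation}\label{eq:law}
\cC=n\Bigl(1+\sqrt{g\,r^{-\theta}}\Bigr),\qquad
\theta=\min\Bigl\{1,\frac{2\nu}d\Bigr\},\qquad
g=\begin{cases}\min\{\gamma,r^{2\nu/d}\}&\text{Latin designs, }\nu<\infty,\\ \gamma&\text{otherwise.}\end{cases}
\end{equation}
Table~\ref{tab:law} lists the cases. For fixed $P,d,\nu$ and in exact arithmetic, we prove the following.

\begin{enumerate}
\item A randomized algorithm solves \eqref{eq:system} in $\cC\,(n\gamma)^{o(1)}$ operations, however the windows depend on each other (Theorem~\ref{thm:upper}).
\item Let $P\ge3$, and let $\cC/n$ and, for Latin designs, $r$ exceed a fixed power of $\log(n\gamma)$. Then \eqref{eq:system}, with the prescribed $n,\ell,\gamma$, encodes every linear system of order $N$ and condition number $\chi$ with boundedly many entries per row and column, for a pair $(N,\chi)$ with $N\chi=\cC$ up to logarithms (Theorem~\ref{thm:lower}).
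\item Suppose that the cost $N\chi$ of CG on the normal equations has the optimal exponent for general sparse systems with $\chi\le N$. Then $\cC$ has the optimal exponent for \eqref{eq:system} whenever $P\ge3$, $r$ is a positive power of $n$, and $\gamma\le\sqrt n$ is a power of $n$ (Corollary~\ref{cor:sharp}).
\end{enumerate}

The second statement is unconditional. The third rests on an unproved hypothesis, and neither says that the particular data sets tested in \cite{WXNXS} are hard.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
Kernel & Arbitrary designs & Latin designs\\
\midrule
Mat\'ern, $\nu\le d/2$ & $1+\sqrt\gamma\,r^{-\nu/d}$ & $1$\\
Mat\'ern, $\nu>d/2$ & $1+\sqrt{\gamma/r}$ & $1+\min\{r^{\nu/d-1/2},\sqrt{\gamma/r}\}$\\
Gaussian & $1+\sqrt{\gamma/r}$ & $1+\sqrt{\gamma/r}$\\
\bottomrule
\end{tabular}
\caption{The cost $\cC/n$ per data point, up to constants. The Mat\'ern($\frac12$) kernel belongs to the first row in every dimension.}
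\label{tab:law}
\end{table}

Section~\ref{sec:additive} fixes the setting and discusses earlier work. Section~\ref{sec:upper} constructs the preconditioner, Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:conclusion} concludes. Three lemmas are proved in the appendices.

\section{Additive Gaussian Processes}\label{sec:additive}

Throughout, $n\ge2$, and $c,C>0$ denote constants that depend only on $P,d,\nu$. The symbol $\tO$ hides powers of $\log(4n\gamma)$, and unmarked norms are Euclidean or spectral. We count exact arithmetic operations, including evaluations of elementary functions.

To \textit{solve} a linear system means to return, with probability at least $\frac23$, a vector with relative residual at most $\frac12$. Residuals of \eqref{eq:system} can be computed to inverse polynomial accuracy in $\tO(n)$ operations by Lemma~\ref{lem:features} below. Repetition and iterative refinement therefore reach any inverse polynomial tolerance and failure probability with $\tO(1)$ solves.

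\subsection{Additive Kernels and Designs}

From now on we measure lengths in units of $\ell$. Each window is then the cube $[0,1/\ell)^d$ of volume $n/r$.

\begin{definition}[Latin Design]
Let $n=m^d$ and $h=r^{-1/d}$. A design is \textit{Latin} if $\{\bm x_i^{\cW_s}:1\le i\le n\}=h\{0,\dots,m-1\}^d$ for every $s$.
\end{definition}

For $d=1$ these are the Latin hypercube designs. On a Latin design, every $K_s$ is a permuted copy of one multilevel Toeplitz matrix.

We have $\kappa(\bm x)=\int\e^{\ii\bm\omega^\T\bm x}S(\bm\omega)\dd\bm\omega$, where the probability density $S$ is proportional to $(2\nu+\|\bm\omega\|^2)^{-\nu-d/2}$ or to $\e^{-\|\bm\omega\|^2/2}$ \cite{RW}. The reproducing kernel Hilbert space $\cH$ of $\kappa$ consists of the functions
\[
f(\bm x)=\int\e^{\ii\bm\omega^\T\bm x}F(\bm\omega)\dd\bm\omega
\qquad\text{with}\qquad
\|f\|_\cH^2=\int\frac{|F(\bm\omega)|^2}{S(\bm\omega)}\dd\bm\omega<\infty .
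\]
We use two standard consequences. First, if $Y_i=\sum_sf_s(\bm x_i^{\cW_s})+z_i$ for all $i$, then
\begin{equation}\label{eq:variational}
Y^\T\hat K^{-1}Y\le\|\bm z\|^2+\gamma^{-1}\sum_s\|f_s\|_\cH^2 .
\end{equation}
Indeed, by the Cauchy--Schwarz inequality, $(\bm v^\T Y)^2$ is at most $\bm v^\T\hat K\bm v$ times the right-hand side for every $\bm v$.

Second, let $\psi_H(\bm x)=\prod_{j}\frac{\sin(\pi x_j/H)}{\pi x_j/H}$ with $0<H\le1$. The function $f=\sum_{\bm k\in\Z^d}u_{\bm k}\psi_H(\cdot-H\bm k)$ satisfies $f(H\bm k)=u_{\bm k}$ and $\|f\|_{L_2}^2=H^d\|\bm u\|^2$. Its spectrum lies in $[-\pi/H,\pi/H]^d$, where $S\ge cH^{2\nu+d}$ if $\nu<\infty$. Hence
\begin{equation}\label{eq:sinc}
\|f\|_\cH^2\le CH^{-2\nu}\|\bm u\|^2\quad(\nu<\infty),\qquad
\|f\|_\cH^2\le C\|\bm u\|^2\quad(H=1,\ \nu\le\infty).
\end{equation}
On a Latin design, take $H=h$ and use $\|\bm u\|^2=\sum_{\bm k}u_{\bm k}f(h\bm k)\le\|f\|_\cH(\bm u^\T K_1\bm u)^{1/2}$. This gives
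\begin{equation}\label{eq:lambdamin}
\lambda_{\min}(\hat K)\ge1+c\,\gamma\,r^{-2\nu/d}\qquad(\nu<\infty).
\end{equation}

\subsection{Preconditioning Additive Kernels}

The \texttt{AAFN} preconditioner adapts the factorized Nystr\"om method of Zhao et al.\ \cite{AFN} by choosing landmarks in each window, and \cite{WXNXS} assesses it experimentally. Without preconditioning, the condition number bound for CG gives $\tO(n\sqrt{n\gamma})$ operations on arbitrary designs and $\tO(n\sqrt{rg})$ on Latin designs.

For one-dimensional windows, Zou and Ding \cite{ZD} show that back-fitting needs order $n\log n$ sweeps on Latin hypercube designs. They also propose a multigrid correction, which they analyze under a condition on its coarse approximation. Their lower bound concerns one iteration scheme. Pandolfi, Papaspiliopoulos and Zanella \cite{PPZ} study crossed random effects, which correspond to $\ell\to0$ with repeated feature values. They prove that CG is fast on random designs and observe that it can be slow on nested ones.

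\subsection{General Sparse Systems}

A matrix is \textit{$\Delta$-sparse} if it has at most $\Delta$ nonzero entries in each row and column. For fixed $\Delta$, CG on the normal equations solves a $\Delta$-sparse system of order $N$ and condition number $\chi$ in $O(N\min\{\chi,N\})$ operations. We know of no algorithm with a better exponent. Kelner \cite{Kelner} recently attained the quadratic bound in bit operations, and order $\chi$ products are necessary when the matrix is accessed only through products \cite{DEM}. The following hypothesis is of the type introduced by Kyng, Wang and Zhang \cite{KWZ}. Our only formal statement that uses it is Corollary~\ref{cor:sharp}.

\begin{hypothesis}\label{hyp}
For all $u\in(0,1]$ and $\delta>0$ there is a $\Delta$ such that no randomized algorithm solves all $\Delta$-sparse systems of order $N$ and condition number at most $N^u$ in $O(N^{1+u-\delta})$ operations.
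\end{hypothesis}

The closest predecessor of our lower bound is the theorem of Kyng and Zhang \cite{KZ} that two-commodity systems are as hard as general linear systems. Ding et al.\ \cite{DKPZ} isolated the difference and average equations on which it rests. We borrow both types of equations. Those reductions let the condition number grow polynomially, which would destroy the exponents in \eqref{eq:law}. We need a version with logarithmic loss, and we must realize it with a prescribed kernel on a prescribed grid.

\section{Multilevel Preconditioning}\label{sec:upper}

We first replace the Fourier basis by a localized one, so that each data point meets few basis functions. We then precondition recursively by sampling data points.

\subsection{Sparse Features for Additive Kernels}

The next lemma combines the convolution formula for Gaussians with an approximation by sums of Gaussians, as in \cite{BM}. We write $\|\Phi\|_*$ for the sum of the singular values of $\Phi$.

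\begin{lemma}\label{lem:features}
Let $\epsilon=(4n\gamma)^{-C_0}$ for any fixed $C_0\ge1$. For every design, $\tO(n)$ operations produce a matrix $\Phi$ with $n$ rows and $\tO(1)$ nonzero entries per row such that
\[
\max_{i,j}|(K-\Phi\Phi^\T)_{ij}|\le\epsilon
\qquad\text{and}\qquad
\|\Phi\|_*=\tO(n\,r^{-\theta/2}).
\]
The same holds for each $K_s$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:features}.
\end{proof}

\subsection{A Recursive Preconditioner}

The ingredients of the next result are known: recursive Chebyshev preconditioning \cite{AV,ST}, sampling by sketched leverage scores \cite{SS}, and a chain of decreasing regularization parameters \cite{KLMMS}. Derezi\'nski and Sidford \cite{DS} use recursive preconditioning to obtain bounds in terms of averaged condition numbers for dense matrices. What we add is that, for sparse rows, each level can be run on only the coordinates that its sample touches.

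\begin{theorem}[Preconditioner for a Row-Sparse Factor]\label{thm:chain}
Let $\Phi$ have $n$ rows with at most $w\ge1$ nonzero entries each. Put $A=I+\Phi\Phi^\T$ and $\Theta=\max\{3,wn,\|\Phi\|_F^2\}$. With probability at least $1-1/\Theta$, one can construct a symmetric operator $M^{-1}$ with $\frac12A^{-1}\preceq M^{-1}\preceq\frac32A^{-1}$. Its construction and each application cost
\[
w\,\tr(A^{1/2})\,\e^{O(\sqrt{\log\Theta})}
\]
operations.
\end{theorem}

\begin{proof}
Discard zero columns, so that at most $wn$ remain, and let $\bm\varphi_j^\T$ be the rows of $\Phi$. Put $\rho=\e^{\sqrt{\log\Theta}}$, $\lambda_i=\rho^i$ and $G_i=\lambda_iI+\Phi^\T\Phi$, so that $G_i\preceq G_{i+1}\preceq\rho G_i$. Let $J\le1+\sqrt{\log\Theta}$ be the least index $J\ge0$ with $\lambda_J\ge\|\Phi\|_F^2$.

For $i=J,\dots,0$ we construct a matrix $\Phi_i$ consisting of $n_i$ rescaled rows of $\Phi$, and a symmetric operator $Z_i$. With $H_i=\lambda_iI+\Phi_i^\T\Phi_i$, they will satisfy
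\begin{equation}\label{eq:invariant}
\tfrac12G_i\preceq H_i\preceq\tfrac32G_i,\qquad
\tfrac12H_i^{-1}\preceq Z_i\preceq\tfrac32H_i^{-1},
\end{equation}
and hence $\frac13G_i^{-1}\preceq Z_i\preceq3G_i^{-1}$. Let $\mathcal I_i$ be the set of columns in which at least one of $\Phi_i,\dots,\Phi_J$ is nonzero. The operator $Z_i$ will act as $\lambda_i^{-1}I$ on the coordinates outside $\mathcal I_i$. We start with $n_J=0$ and $Z_J=\lambda_J^{-1}I$, and now describe the step from $i+1$ to $i$.

\textit{Sampling.} Let $\tau_{ij}=\bm\varphi_j^\T G_i^{-1}\bm\varphi_j$ and $d_i=\sum_j\tau_{ij}$. Write $G_{i+1}=F^\T F$, where $F$ stacks $\sqrt{\lambda_{i+1}}I$ and $\Phi$. Then $\|FZ_{i+1}\bm\varphi_j\|^2$ is within a factor $9$ of $\tau_{i+1,j}$. A scaled random sign matrix $\Pi$ with $C\log\Theta$ rows preserves these $n$ squared norms within a factor $2$, except with probability $\Theta^{-4}$ \cite{Ach}. Forming $\Pi FZ_{i+1}\Phi^\T$ takes $O(\log\Theta)$ applications of $Z_{i+1}$ and $O(wn\log\Theta)$ further operations. As $\tau_{i+1,j}\le\tau_{ij}\le\rho\tau_{i+1,j}$, multiplying the estimates by $18\rho$ gives numbers $\hat\tau_j$ with
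\[
\tau_{ij}\le\hat\tau_j\le324\rho\,\tau_{ij}.
\]
Keep row $j$ independently with probability $p_j=\min\{1,C\hat\tau_j\log\Theta\}$ and scale it by $p_j^{-1/2}$. This defines $\Phi_i$.

The matrix Chernoff inequality \cite{Tropp} states that a sum of independent positive semidefinite $k\times k$ matrices of norm at most $\eta$, with expected sum $I$, lies between $\frac12I$ and $\frac32I$ except with probability $2k\e^{-1/(12\eta)}$. Apply it to $G_i^{-1/2}H_iG_i^{-1/2}$ with $\eta=1/(C\log\Theta)$, splitting the deterministic terms into small pieces. Together with the scalar Chernoff inequality, it gives the first part of \eqref{eq:invariant} and
\begin{equation}\label{eq:ni}
n_i\le C\rho\,(d_i+1)\log\Theta,
\end{equation}
except with probability $\Theta^{-4}$. Over all levels, the failure probability is at most $2J\Theta^{-4}\le1/\Theta$.

\textit{Iteration.} The spectrum of $Z_{i+1}H_i$ lies in $[\frac1{6\rho},\frac92]$. Chebyshev iteration provides a polynomial $q$ of degree less than $t=\lceil C\sqrt\rho\rceil$ with $|1-xq(x)|\le\frac12$ on this interval. Both $H_i$ and $Z_{i+1}$ leave the coordinate space of $\mathcal I_i$ invariant, and $H_i=\lambda_iI$ on its complement. Define $Z_i=q(Z_{i+1}H_i)Z_{i+1}$ on that coordinate space and $Z_i=\lambda_i^{-1}I$ on the complement. This gives the second part of \eqref{eq:invariant}.

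\textit{Cost.} Let $T_i$ be the cost of applying $Z_i$ to a vector supported in $\mathcal I_i$. Since $|\mathcal I_i|\le w\sum_{k\ge i}n_k$, we have $T_J=0$ and $T_i\le t\,(T_{i+1}+Cw\sum_{k\ge i}n_k)$. Therefore
\[
T_i\le Cw\sum_{k<J}t^{k+1}n_k
\le C^{J+1}w\rho^{3/2}\log\Theta\sum_{k<J}\sqrt{\lambda_k}\,(d_k+1),
\]
where we used \eqref{eq:ni}. If $s_j$ are the singular values of $\Phi$ and $k<J$, then
\[
\sqrt{\lambda_k}\,d_k=\sum_j\frac{\sqrt{\lambda_k}\,s_j^2}{\lambda_k+s_j^2}\le\frac12\sum_js_j
\qquad\text{and}\qquad
\sqrt{\lambda_k}\le\|\Phi\|_F\le\sum_js_j .
\]
Both $\sum_js_j$ and $n$ are at most $\tr(A^{1/2})$. Thus all the work so far obeys the claimed bound.

Finally, $O(\log\Theta)$ Chebyshev steps for $G_0$ with preconditioner $Z_0$ give a symmetric operator $Z$ with $(1-\eta)G_0^{-1}\preceq Z\preceq(1+\eta)G_0^{-1}$, where now $\eta=1/(2+2\Theta)$. Put $M^{-1}=I-\Phi Z\Phi^\T$. Since $A^{-1}=I-\Phi G_0^{-1}\Phi^\T$ and $\|\Phi G_0^{-1}\Phi^\T\|\le1$, we get $\|M^{-1}-A^{-1}\|\le\eta\le\frac12\lambda_{\min}(A^{-1})$.
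\end{proof}

\begin{theorem}[Upper Bound for Additive Kernels]\label{thm:upper}
Let $P\ge1$, and suppose a number $\lambda\in[1,\lambda_{\min}(\hat K)]$ is given. For every design, \eqref{eq:system} can be solved in
\[
\tr\bigl((\hat K/\lambda)^{1/2}\bigr)\,\e^{O(\sqrt{\log(n\gamma)})}
\]
operations. Moreover, both for arbitrary and for Latin designs, it can be solved in $\cC\,\e^{O(\sqrt{\log(n\gamma)})}$ operations, with $\cC$ from \eqref{eq:law}.
\end{theorem}

\begin{proof}
Take $\Phi$ from Lemma~\ref{lem:features} with $\gamma n\epsilon\le\frac18$, and let $A=I+(\gamma/\lambda)\Phi\Phi^\T$. Then
\[
\tfrac12\hat K\preceq I+\gamma\Phi\Phi^\T\preceq\lambda A\preceq2\hat K .
\]
Apply Theorem~\ref{thm:chain} to $\sqrt{\gamma/\lambda}\,\Phi$. The resulting operator preconditions $I+\gamma\Phi\Phi^\T$ to condition number at most $12$. After $O(\log(4n\gamma))$ CG steps, the relative residual for this matrix is at most $\frac14$. For $\hat K$ it is then at most $\frac14+\frac18\cdot\frac54<\frac12$.

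The first claim follows from $A\preceq2\hat K/\lambda$. For the second, Lemma~\ref{lem:features} gives
\[
\tr(A^{1/2})\le n+\sqrt{\gamma/\lambda}\,\|\Phi\|_*=n+\tO\bigl(n\sqrt{(\gamma/\lambda)\,r^{-\theta}}\bigr).
\]
Choose $\lambda$ from \eqref{eq:lambdamin} for Latin designs with $\nu<\infty$, and $\lambda=1$ otherwise. In both cases $\gamma/\lambda\le Cg$.
\end{proof}

\begin{remark}
Combined with Lemma~\ref{lem:features}, accelerated coordinate descent \cite{LS} gives $\tO(n\sqrt g)$ operations. For the Gaussian kernel, $\Phi$ has only $\tO(n/r)$ columns, and the bound $\tO(\cC)$ also follows from the regression algorithm of Agarwal et al.\ \cite{AKKLNS}. The recursion serves the Mat\'ern kernels, whose features occupy many scales.
\end{remark}

\section{Lower Bound Analysis}\label{sec:lower}

The construction starts from a design in which all windows are identical. If the labels vanish, the fitted components satisfy $f_1+f_2+f_3\approx0$, so two degrees of freedom remain at each location. Exchanging the coordinates of two data points in window $s$ then prescribes the difference of $f_s$ between two locations. Such exchanges do not alter the point set seen by any window. We first show that equations of this form are universal, and then that the kernel enforces them with the required strength.

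\subsection{Three-Way Systems}

\begin{definition}[Three-Way System]
A \textit{three-way system} consists of a set $\cN$ of nodes and a set of links $(a,a',s,y)$ with $a\ne a'$ in $\cN$, $s\in\{1,2,3\}$ and $y\in\R$. Its unknown is $U=(U_1,U_2,U_3)\in(\R^{\cN})^3$, and its equations are
\[
U_1(a)+U_2(a)+U_3(a)=0\quad\text{for each node},\qquad
U_s(a)-U_s(a')=y\quad\text{for each link}.
\]
We write $\defect(U)$ for the sum of the squared residuals. A \textit{$D$-coloring} assigns colors from $\{1,\dots,D-1\}$ to the links so that links with a common node have different colors, and all links with $y\ne0$ have color $1$.
\end{definition}

Eliminating $U_3$ gives the two-commodity equations of \cite{KZ}. In the next lemma, the losses are powers of $D$ only.

\begin{lemma}\label{lem:threeway}
Let $B\in\R^{N\times N}$ be $\Delta$-sparse with $\Delta\le N$ and $\cond(B)\le\chi$, scaled so that $\max|B_{ij}|=\frac12$. Let $\bm b\in\R^N$. For some $D\le C\Delta\log(2N\chi)$, one can construct in $O(ND^2)$ operations a $D$-colored three-way system with at most $CND$ nodes and the following properties.
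\begin{enumerate}
\item[(i)] It has an exact solution $U^*$ with $\|U^*\|^2\le CD^2\chi^2\|\bm b\|^2$.
\item[(ii)] From any $U$ with $\defect(U)\le cD^{-4}\|\bm b\|^2$, a vector $\bm\xi$ with $\|B\bm\xi-\bm b\|\le\frac12\|\bm b\|$ can be computed in $O(N)$ operations.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:threeway}.
\end{proof}

\subsection{Encoding by Permutations of the Windows}

Fix the system of Lemma~\ref{lem:threeway}. A \textit{layout} is a list of $n$ sites in $[0,1/\ell)^d$, with repetitions allowed, that contains disjoint sublists $(\bm c_a+\bm\tau)_{\bm\tau\in\cT}$ for $a\in\cN$. We call these sublists \textit{cells}. The common pattern $\cT$ is divided into color classes $\cT_0,\dots,\cT_{D-1}$ and comes with a profile $\psi\in\cH$. Define
\[
\mu_k=\sum_{\bm\tau\in\cT_k}\psi(\bm\tau)^2,\qquad \mu=\mu_1>0,\qquad
m_{a,k}(f)=\frac1\mu\sum_{\bm\tau\in\cT_k}\psi(\bm\tau)f(\bm c_a+\bm\tau),
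\]
and put $f_{\bm u}=\sum_au_a\psi(\cdot-\bm c_a)$ for $\bm u\in\R^\cN$. The layout \textit{has parameters} $(\mu,\beta,\zeta)$ if $\mu_k\le C\mu$ and
\begin{align}
\|f_{\bm u}\|_\cH^2+\gamma\sum_{a}\sum_{\bm\tau\in\cT}\bigl(f_{\bm u}(\bm c_a+\bm\tau)-u_a\psi(\bm\tau)\bigr)^2&\le\beta\|\bm u\|^2,\label{eq:A}\\
\mu\sum_a\bigl(m_{a,k}(f)-m_{a,0}(f)\bigr)^2&\le\zeta\|f\|_\cH^2\label{eq:B}
\end{align}
for all $k$, all $\bm u$ and all $f\in\cH$. Condition \eqref{eq:A} says that each cell can store a number at small cost. Condition \eqref{eq:B} says that all colors of a cell read nearly the same number.

\begin{theorem}[Encoding of a Sparse System]\label{thm:encoding}
Let $P\ge3$, and suppose that a layout has parameters with
\begin{equation}\label{eq:capacity}
C_1D^7\chi^2\beta\,(\gamma^{-1}+\zeta)\le\mu
\end{equation}
for a sufficiently large constant $C_1$. Then there are labels $Y$ and a design, each window of which is a permutation of the layout, with the following property. Every $\bm\alpha$ with
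\begin{equation}\label{eq:tolerance}
\|Y-\hat K\bm\alpha\|^2\le\|Y\|^2/(1+Pn\gamma)
\end{equation}
yields a vector $\bm\xi$ with $\|B\bm\xi-\bm b\|\le\frac12\|\bm b\|$. Given the three-way system, the layout and the values of $\psi$ on $\cT$, both the construction and the recovery of $\bm\xi$ take $\tO(n)$ operations.
\end{theorem}

\begin{proof}
\textit{The design.} For each site $\bm t$, start with a data point whose first three windows equal $\bm t$ and whose label is $0$. Denote the point that belongs to $\bm c_a+\bm\tau$ by $[a,\bm\tau]$. For each link $(a,a',s,y)$ of color $k$ and each $\bm\tau\in\cT_k$, exchange window $s$ of the points $[a,\bm\tau]$ and $[a',\bm\tau]$, and give them the labels $-y\psi(\bm\tau)$ and $y\psi(\bm\tau)$, respectively. By the coloring, no point takes part in two exchanges, and points of color $0$ take part in none. Finally, let windows $4,\dots,P$ be copies of window $3$.

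\textit{The labels can be fitted cheaply.} Put $f_s^*=f_{U_s^*}$ for $s\le3$ and $f_s^*=0$ for $s>3$. The sum of these functions vanishes identically, so they fit all points outside the cells exactly. They would also fit all points in the cells exactly if $f^*_s(\bm c_a+\bm\tau)$ were equal to $U_s^*(a)\psi(\bm\tau)$. For instance, the value at an exchanged point $[a',\bm\tau]$ would be $(U_s^*(a)-U_s^*(a'))\psi(\bm\tau)=y\psi(\bm\tau)$. Each site occurs once per window, so \eqref{eq:variational}, \eqref{eq:A} and Lemma~\ref{lem:threeway}(i) give
\begin{equation}\label{eq:energy}
E:=Y^\T\hat K^{-1}Y\le3\beta\gamma^{-1}\|U^*\|^2\le CD^2\chi^2\beta\gamma^{-1}\|\bm b\|^2 .
\end{equation}

\textit{The computed fit is almost as good.} Since $I\preceq\hat K\preceq(1+Pn\gamma)I$, condition \eqref{eq:tolerance} implies $\|Y-\hat K\bm\alpha\|^2\le E$ and therefore $\bm\alpha^\T\hat K\bm\alpha\le4E$. Consider the fitted components
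\[
f_s=\gamma\sum_i\alpha_i\,\kappa(\cdot-\bm x_i^{\cW_s}).
\]
Their squared norms add up to $\gamma^2\bm\alpha^\T K\bm\alpha\le4\gamma E$. Their misfit at the data is $\bm z=\gamma K\bm\alpha-Y=(\hat K\bm\alpha-Y)-\bm\alpha$. After absorbing $f_4,\dots,f_P$ into $f_3$, we have
\begin{equation}\label{eq:fit}
\sum_{s\le3}\|f_s\|_\cH^2\le C\gamma E,\qquad\|\bm z\|^2\le9E .
\end{equation}

\textit{Recovery.} Define
\[
U_s(a)=m_{a,0}(f_s),\qquad
V_s(a,k)=m_{a,k}(f_s)-m_{a,0}(f_s),\qquad
\bar z(a,k)=\frac1\mu\sum_{\bm\tau\in\cT_k}\psi(\bm\tau)\,z_{[a,\bm\tau]} .
\]
The Cauchy--Schwarz inequality, \eqref{eq:B} and \eqref{eq:fit} show that
\[
\sum_{a,k}\bar z(a,k)^2\le\frac{CE}\mu,\qquad
\sum_{s,a,k}V_s(a,k)^2\le\frac{CD\zeta\gamma E}\mu .
\]
Averaging the misfit over color $0$ of cell $a$ gives $U_1(a)+U_2(a)+U_3(a)=\bar z(a,0)$. For a link $(a,a',s,y)$ of color $k$, average over color $k$ of cell $a'$. The labels contribute $y\mu_k/\mu=y$, because $y=0$ unless $k=1$. We obtain
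\[
U_s(a)-U_s(a')-y=\bar z(a',k)-\bar z(a',0)-V_s(a,k)-\sum_{s'\ne s}V_{s'}(a',k).
\]
Each term $\bar z(a',0)$ occurs for fewer than $D$ links, and each other term for at most one link. With \eqref{eq:energy} and \eqref{eq:capacity}, this yields
\[
\defect(U)\le\frac{CD(1+\zeta\gamma)E}\mu
\le\frac{CD^3\chi^2\beta(\gamma^{-1}+\zeta)}\mu\|\bm b\|^2
\le\frac C{C_1}D^{-4}\|\bm b\|^2 .
\]

The values of the fitted components at the sites are the entries of the vectors $\gamma K_s\bm\alpha$. By Lemma~\ref{lem:features}, $\tO(n)$ operations therefore give $U$ up to an error of norm $C\gamma n\epsilon\|\bm\alpha\|/\sqrt\mu$. For $\gamma n\epsilon\le1$ this is at most $C\sqrt{E/\mu}$. It changes $\defect(U)^{1/2}$ by at most $C\sqrt{DE/\mu}$, so the last display remains valid. For large $C_1$, Lemma~\ref{lem:threeway}(ii) applies.
\end{proof}

\subsection{Total Cost}

On arbitrary designs, all sites of a cell may coincide, and then $\zeta=0$. On a grid they cannot. We instead interleave the colors, so that the difference of two color averages only responds to high frequencies, where the spectral density is small. This is the origin of the cap $r^{2\nu/d}$ in \eqref{eq:law}.

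\begin{lemma}\label{lem:grid}
Let $n=m^d$ and $R=C_2\sqrt{\log(4n\gamma)}$ for a sufficiently large constant $C_2$. Suppose that $r\ge(DR)^d$ and $|\cN|\le n/(r(10R)^d)$. Then the grid $h\{0,\dots,m-1\}^d$ is a layout with
\[
\mu\ge\frac{cr}D,\qquad\beta\le C,\qquad
\zeta\le\begin{cases}\gamma^{-1}+CD^{2\nu+d}r^{-2\nu/d},&\nu<\infty,\\ \gamma^{-1},&\nu=\infty.\end{cases}
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:grid}.
\end{proof}

Define
\begin{equation}\label{eq:star}
(N_*,\chi_*)=\begin{cases}\bigl(n,\ \sqrt g\,r^{-\nu/d}\bigr),&\nu\le d/2,\\[2pt]
\bigl(n/r,\ \sqrt{gr}\bigr),&\nu>d/2.\end{cases}
\end{equation}
In every case $\cC=n+N_*\chi_*$.

\begin{theorem}[Reduction for Prescribed Hyperparameters]\label{thm:lower}
Let $P\ge3$. There is a constant $C_3$ for which the following holds, both for arbitrary and for Latin designs. Let $n,\ell,\gamma$ and $\Delta$ be given, and put $\Lambda=(\Delta\log_2(4n\gamma))^{C_3}$. For Latin designs, assume that $n=m^d$ and $r\ge\Lambda$. Then every $\Delta$-sparse system of order $N$ and condition number at most $\chi$, where
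\[
N\le N_*/\Lambda\qquad\text{and}\qquad\chi\le\chi_*/\Lambda,
\]
can be solved with $\tO(n)$ operations and $\tO(1)$ solves of \eqref{eq:system}. All these solves use one design of the given class and exactly the given values of $n,\ell,\gamma$.
\end{theorem}

\begin{proof}
We may assume $\Delta\le N$. Scale the system and apply Lemma~\ref{lem:threeway}. Since $N\le n$ and $\chi^2\le n\gamma$, we have $D\le C\Delta\log(4n\gamma)$. By the choice of $C_3$, any fixed product of constants and powers of $D$ and $R$ is at most $\Lambda$. In particular, the three-way system is built in $O(n)$ operations. Iterative refinement reaches \eqref{eq:tolerance} with $\tO(1)$ solves. By Theorem~\ref{thm:encoding}, it remains to find a layout that satisfies \eqref{eq:capacity}.

\textit{Arbitrary designs.} Choose distinct centers $\bm c_a\in H\Z^d\cap[0,1/\ell)^d$, and let each $\cT_k$ consist of $\mu$ copies of $\bm0$. Take $\psi=\psi_H$ and place the remaining sites anywhere. Then $\zeta=0$, the sum in \eqref{eq:A} vanishes, and \eqref{eq:sinc} provides $\beta$. We choose
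\[
\begin{array}{llll}
H=r^{-1/d},&\mu=1,&\beta=Cr^{2\nu/d}&\text{if }\nu\le d/2,\\[2pt]
H=1,&\mu=\lfloor r\rfloor,&\beta=C&\text{if }\nu>d/2.
\end{array}
\]
In both cases at least $(\ell H)^{-d}=N_*\ge|\cN|$ centers are available, and the cells use $|\cN|D\mu\le CND^2\mu\le n$ sites. Moreover $\mu\gamma/\beta\ge c\chi_*^2$, which gives \eqref{eq:capacity}.

\textit{Latin designs.} If $\nu\le d/2$, then $\chi_*\le1$ and there is nothing to prove. If $\nu>d/2$, the assumptions of Lemma~\ref{lem:grid} follow from $r\ge\Lambda$ and $N\le n/(r\Lambda)$. The lemma gives
\[
\frac\mu{\beta(\gamma^{-1}+\zeta)}\ge cD^{-C}rg=cD^{-C}\chi_*^2,
\]
and \eqref{eq:capacity} follows again.
\end{proof}

\begin{corollary}[Conditional Optimality]\label{cor:sharp}
Assume Hypothesis~\ref{hyp}. Let $P\ge3$, $r=n^p$ and $\gamma=n^q$ with fixed $0<p\le1$ and $0\le q\le\frac12$. Both for arbitrary and for Latin designs, \eqref{eq:system} can be solved in $\cC n^{o(1)}$ operations, and for no $\delta>0$ can it be solved on all designs of the class in $O(\cC n^{-\delta})$ operations.
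\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. The numbers $N_*$ and $\chi_*$ are fixed powers of $n$. If $N_*\chi_*\le n$, then $\cC\le2n$, and writing the output already takes order $n$ operations.

Otherwise $N_*\chi_*=n^{1+\delta'}$ with $\delta'>0$. We claim that $\chi_*=N_*^u$ for some $u\in(0,1]$. Clearly $\chi_*>1$. If $\nu\le d/2$, then $\chi_*\le\sqrt\gamma\le N_*$. If $\nu>d/2$, then $r<g\le\sqrt n$, so $\chi_*\le\sqrt n\le N_*$.

Now fix $\Delta$ and consider a $\Delta$-sparse system of large order $N$ and condition number at most $N^u$. Let $n$ be the least $d$-th power with $N_*\ge N(\log N)^{2C_3/u}$. Then Theorem~\ref{thm:lower} applies. A solver of cost $O(\cC n^{-\delta})$ would solve the sparse system in $\tO(n+N_*\chi_*n^{-\delta})=O(N^{1+u-\delta''})$ operations, where $\delta''>0$ does not depend on $\Delta$. This contradicts Hypothesis~\ref{hyp}.
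\end{proof}

\subsection{Consequences for the Middle-Rank Regime}

Consider Latin designs and let $\ell$ vary. If $\nu\le d/2$, then $\cC\le2n$. Theorem~\ref{thm:upper} thus removes the peak up to a factor $(n\gamma)^{o(1)}$, without any hypothesis. If $d/2<\nu<\infty$, then $\cC/n$ rises like $r^{\nu/d-1/2}$ and afterwards falls like $\sqrt{\gamma/r}$, until it reaches a constant at $r=\gamma$. For $\gamma\le n$,
\[
\max_\ell\frac{\cC}n=1+\gamma^{\frac12-\frac d{4\nu}},
\qquad\text{attained at}\qquad n\ell^d=\gamma^{\frac d{2\nu}} .
\]
Under the assumptions of Corollary~\ref{cor:sharp}, no method lowers the exponent of this curve. Wherever the curve is superlinear, the best possible gain over the bound $n\sqrt{rg}$ for unpreconditioned CG is the factor $r$.

\begin{remark}[Small noise]
Theorem~\ref{thm:lower} places no upper limit on $\gamma$. Take the Gaussian kernel with $P=3$, $d=1$ and polylogarithmic $r$. Then $K$ is a sum of three permuted copies of one Gaussian Toeplitz matrix. A solver for these systems that needs $\tO(n^a)$ operations, with $a\ge1$, for all polynomially bounded $\gamma$ would solve all $O(1)$-sparse, polynomially conditioned systems in $\tO(N^a)$ operations. On arbitrary designs the same holds for every $\nu$, including $\nu=\frac12$, by taking $r=1$.
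\end{remark}

\begin{remark}[Two windows]
The assumption $P\ge3$ cannot simply be dropped. Let $P=2$, $d=1$ and $\nu=\frac12$. Write $K_s=A_sQ_s^{-1}A_s^\T$, where the zero-one matrix $A_s$ assigns each point to its feature value. The precision matrix $Q_s$ is tridiagonal and diagonally dominant. With $A=[A_1,-A_2]$, the Woodbury identity reduces \eqref{eq:system} to a system with the matrix $\gamma^{-1}\operatorname{diag}(Q_1,Q_2)+A^\T A$. As $A^\T A$ is a graph Laplacian, this matrix is symmetric and diagonally dominant, and such systems are solvable in nearly linear time \cite{ST}.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We bounded the arithmetic cost of solving an additive GP system by $\cC\,(n\gamma)^{o(1)}$. For three or more windows and hyperparameters in the range of Corollary~\ref{cor:sharp}, any polynomial improvement of this bound would improve on CG for general sparse systems. The hard Latin designs differ from all other Latin designs only in how the windows are paired. The difficulty therefore comes from dependence between the windows, and it cannot be detected from the geometry or the spectrum of a single window.

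We have not addressed rounding errors, the practical efficiency of the recursion, or the log-determinant in the likelihood. The optimal exponent for two windows and general $(\nu,d)$ is also not determined here.

\appendix

\section{Proof of Lemma~\ref{lem:features}}\label{app:features}

It suffices to treat one window and concatenate the factors. Put $L=\log(1/\epsilon)$.

For the Gaussian kernel, let $\varphi_{\bm z}(\bm x)=(2/\pi)^{d/4}\delta^{d/2}\e^{-\|\bm x-\bm z\|^2}$ for $\bm z\in\delta\Z^d$, where $\delta\le1$. Completing the square and applying Poisson summation gives
\[
\sum_{\bm z}\varphi_{\bm z}(\bm x)\varphi_{\bm z}(\bm y)
=\e^{-\|\bm x-\bm y\|^2/2}\Bigl(1+O\bigl(\e^{-\pi^2/(2\delta^2)}\bigr)\Bigr).
\]
Take $\delta^{-2}=CL$, and replace $\varphi_{\bm z}(\bm x)$ by zero if $\|\bm x-\bm z\|^2>CL$. The error is below any prescribed power of $\epsilon$, and each point meets $O(L^d)$ features. By scaling, the Gaussian kernel of width $\varsigma$ on $[0,1/\ell)^d$ has such a factor with $\tO(1+(n/r)\varsigma^{-d})$ nonzero columns and squared Frobenius norm $O(n)$. For $\varsigma=1$, the inequality $\|\Phi\|_*^2\le\operatorname{rank}(\Phi)\|\Phi\|_F^2$ proves the claim.

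The Mat\'ern kernel is the scale mixture
\[
\kappa(\bm x)=\frac1{\Gamma(\nu)}\int_\R\exp\bigl(\nu v-\e^v\bigr)\exp\bigl(-\tfrac12\nu\e^{-v}\|\bm x\|^2\bigr)\dd v .
\]
In the strip $|\operatorname{Im}v|\le\pi/3$, the integrand is analytic and bounded by $\exp(\nu\operatorname{Re}v-\frac12\e^{\operatorname{Re}v})$, uniformly in $\bm x$. The trapezoidal rule with step $\eta\le1$ therefore has error $O(\e^{-2\pi^2/(3\eta)})$ \cite[Theorem~5.1]{TW}. Take $\eta=1/(CL)$ and keep the nodes with $|v|\le CL$. This approximates $\kappa$ uniformly by $O(L^2)$ Gaussians with positive weights. The Gaussian that belongs to $t=\e^v$ has width $\sqrt{t/\nu}$ and weight at most $Ct^\nu\e^{-t}$. Its factor $\Phi_t$, including the square root of the weight, satisfies
\[
\|\Phi_t\|_*^2
\le\tO(1)\min\bigl\{n,\,1+nr^{-1}t^{-d/2}\bigr\}\,n\,t^\nu\e^{-t}
\le\tO(n)\bigl(1+nr^{-\theta}t^{-\theta d/2}\bigr)t^\nu\e^{-t},
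\]
where we used $\min\{1,x\}\le x^\theta$. Since $\theta d/2\le\nu$ and $r\le n$, this is $\tO(n^2r^{-\theta})$. Concatenating the $\Phi_t$ and using the triangle inequality completes the proof.

\section{Proof of Lemma~\ref{lem:threeway}}\label{app:threeway}

Round $\Delta$ up to a power of two that is at least $2$. Since $\|B\|\ge\frac12$, we have $\|B^{-1}\|\le2\chi$. Let $\tilde B$ be obtained by truncating the entries of $B$ to $L=\lceil\log_2(32\Delta\chi)\rceil$ binary digits. Then $\|B-\tilde B\|\le1/(32\chi)$ and $\|\tilde B^{-1}\|\le3\chi$. It follows that
\begin{equation}\label{eq:rounding}
\|\tilde B\bm\xi-\bm b\|\le\tfrac14\|\bm b\|
\quad\Longrightarrow\quad
\|B\bm\xi-\bm b\|\le\bigl(\tfrac14+\tfrac{15}{128}\bigr)\|\bm b\|\le\tfrac12\|\bm b\| .
\end{equation}

\textit{Midpoints.} Given nodes $a,a'$, possibly equal, we form their \textit{midpoint} by adding a node $v$, two auxiliary nodes $e,e'$ and the six links
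\begin{gather*}
U_1(e)=U_1(a),\qquad U_2(e)=U_2(e'),\qquad U_3(e)=U_3(v),\\
U_1(e')=U_1(v),\qquad U_2(v)=U_2(a'),\qquad U_3(e')=U_3(a').
\end{gather*}
Write $\Sigma=U_1+U_2+U_3$. For every $U$, the \textit{midpoint residual} $U_1(a)-2U_1(v)+U_1(a')$ equals $\Sigma(e)-\Sigma(e')+\Sigma(a')-\Sigma(v)$ plus a signed sum of the six link residuals. Conversely, suppose that $U$ has the form $(u,0,-u)$ at $a,a',v$, with $2u_v=u_a+u_{a'}$. Then all the new equations hold for
\[
U(e)=(u_a,\ u_v-u_a,\ -u_v),\qquad U(e')=(u_v,\ u_{a'}-u_v,\ -u_{a'}).
\]

\textit{The system.} Create variable nodes $1,\dots,N$ and ground nodes $o_1,\dots,o_{N'}$, where $N'$ is the least power of two with $N'\ge\max\{N,2\}$. Identify the ground nodes with the vertices of a hypercube, and add the link $U_1(o_i)=U_1(o_{i'})$ for each of its edges.

For each nonzero entry, write $|\tilde B_{ij}|=\sum_{l=1}^L\epsilon_l2^{-l}$. Start from $v_{L+1}=o_i$. For $l=L,\dots,1$, let $v_l$ be the midpoint of $v_{l+1}$ and $j$ if $\epsilon_l=1$, and of $v_{l+1}$ and $o_i$ otherwise. For each row $i$ and each sign, collect the nodes $v_1$ of the entries with that sign. Pad this list to length $\Delta$ with copies of $o_i$, and average it by a complete binary tree of midpoints with root $v_i^\pm$. If all midpoint residuals vanish, then
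\begin{equation}\label{eq:row}
U_1(v_i^+)-U_1(v_i^-)=\frac1\Delta\sum_j\tilde B_{ij}\bigl(U_1(j)-U_1(o_i)\bigr).
\end{equation}
Finally, add the links $U_1(v_i^+)-U_1(v_i^-)=b_i/\Delta$. They are pairwise disjoint and receive color $1$.

There are $O(N\Delta L)$ nodes, and each lies on $O(\Delta L+\log N')$ links. The other links can therefore be colored greedily with colors $2,\dots,D-1$, for some $D$ of order $\Delta L+\log N'$. There are $O(ND)$ links, so this takes $O(ND^2)$ operations.

\textit{Property (i).} Let $\bm x=\tilde B^{-1}\bm b$. Put $u=0$ at the ground nodes and $u_j=x_j$ at the variable nodes, and extend through the midpoints as above. By \eqref{eq:row}, this gives an exact solution. The values at the $O(\Delta L)$ nodes created for row $i$ are bounded by $2\max\{|x_j|:\tilde B_{ij}\ne0\}$. Each column meets at most $\Delta$ rows, so $\|U^*\|^2\le C\Delta^2L\|\bm x\|^2\le CD^2\chi^2\|\bm b\|^2$.

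\textit{Property (ii).} Let $\bar o$ be the mean of $U_1$ over the ground nodes, and put $\xi_j=U_1(j)-\bar o$. The smallest positive eigenvalue of the hypercube Laplacian is $2$, so
\[
\sum_i(U_1(o_i)-\bar o)^2\le\tfrac12\defect(U).
\]
Each midpoint residual is a signed sum of ten residuals of the system, and each of those is used by $O(\Delta L)$ midpoints. The squared midpoint residuals thus add up to at most $C\Delta L\defect(U)$.

Every midpoint is an input to at most one further midpoint. Hence \eqref{eq:row} holds up to the sum of the absolute values of the $O(\Delta L)$ midpoint residuals of row $i$. Replacing $U_1(o_i)$ by $\bar o$ changes its right-hand side by at most $|U_1(o_i)-\bar o|$. Multiplying by $\Delta$, using the links of color $1$ and applying the Cauchy--Schwarz inequality in each row, we obtain
\[
\|\tilde B\bm\xi-\bm b\|^2\le C\Delta^4L^2\defect(U)\le CD^4\defect(U).
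\]
The claim now follows from \eqref{eq:rounding}.

\section{Proof of Lemma~\ref{lem:grid}}\label{app:grid}

Recall that $h^{-d}=r$, so that $DhR\le1$. Take
\[
\psi(\bm x)=\e^{-\|\bm x\|^2/2},\qquad Q=\lceil R/h\rceil,\qquad\cT=h\{-Q,\dots,Q\}^d,
\]
and give $h\bm j\in\cT$ the color $j_1\bmod D$. We have $2Q+1\le5R/h$, and the assumption on $|\cN|$ implies $mh\ge10R$. The grid therefore contains $\lfloor m/(2Q+1)\rfloor^d\ge(mh/(10R))^d\ge|\cN|$ disjoint translates of $\cT$. Each color class is the part of a rectangular lattice with spacings $Dh,h,\dots,h\le1$ that lies in $\cT$. Comparison with the integral of $\psi^2$ gives $cr/D\le\mu_k\le Cr/D$ for all $k$.

\textit{Condition \eqref{eq:A}.} All our kernels satisfy $S(\bm\omega)\ge c\,\e^{-\|\bm\omega\|^2/2}$. The centers have mutual distance at least $1$, so
\[
\|f_{\bm u}\|_\cH^2
\le C\int\Bigl|\sum_au_a\e^{-\ii\bm\omega^\T\bm c_a}\Bigr|^2\e^{-\|\bm\omega\|^2/2}\dd\bm\omega
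\le C\sum_{a,a'}|u_au_{a'}|\,\e^{-\|\bm c_a-\bm c_{a'}\|^2/2}\le C\|\bm u\|^2 .
\]
A site in cell $a$ has distance at least $R$ from every other center. The second term in \eqref{eq:A} is thus at most $\gamma n^2\e^{-R^2}\|\bm u\|^2\le\|\bm u\|^2$.

\textit{Condition \eqref{eq:B}.} Fix $k\ne0$. By duality, it suffices to show for every unit vector $\bm v\in\R^\cN$ that the functional $\sum_av_a(m_{a,k}-m_{a,0})$ on $\cH$ has squared norm at most $\zeta/\mu$. This squared norm equals $\mu^{-2}\int|VW|^2S\dd\bm\omega$, where
\[
V(\bm\omega)=\sum_av_a\e^{\ii\bm\omega^\T\bm c_a},\qquad
W(\bm\omega)=\sum_{\|\bm j\|_\infty\le Q}\bigl(1_{j_1\equiv k}-1_{j_1\equiv0}\bigr)\psi(h\bm j)\,\e^{\ii h\bm\omega^\T\bm j},
\]
with congruences modulo $D$. We split the integral at $\|\bm\omega\|_\infty=\Omega:=\pi/(Dh)$, noting that $\Omega\ge R$.

For the low frequencies, extend the sum in $W$ to $\Z^d$. This changes it by at most $Cr\e^{-R^2/4}$. The periodic factor has mean zero, so it equals $\sum_{l=1}^{D-1}\eta_l\e^{2\pi\ii lj_1/D}$ with $|\eta_l|\le2/D$. By Poisson summation, the extended sum is
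\[
(2\pi)^{d/2}\,r\sum_{l=1}^{D-1}\eta_l\sum_{\bm q\in\Z^d}
\exp\Bigl(-\tfrac12\bigl\|\bm\omega+\tfrac{2\pi}h\bigl(\bm q+\tfrac lD\bm e_1\bigr)\bigr\|^2\Bigr).
\]
If $\|\bm\omega\|_\infty\le\Omega$, the first coordinate of every vector in the exponent has modulus at least $\Omega$. Hence $|W|\le Cr\e^{-R^2/4}$ there. As $|V|^2\le n$ and $r\le n$, the low frequencies contribute at most $Cn^3\e^{-R^2/2}$ to $\int|VW|^2S$.

For the high frequencies, note that $VW$ has period $2\pi/h$ in each coordinate. The cells are disjoint, so Parseval's identity shows that the integral of $|VW|^2$ over one period is $(2\pi)^dr(\mu_k+\mu_0)\le Cr\mu$. Now sum $S$ over those points of a translate of $(2\pi/h)\Z^d$ that satisfy $\|\bm\omega\|_\infty>\Omega$. Since the spacing $2\pi/h$ exceeds $\Omega$, this sum is at most $C\Omega^{-2\nu-d}$ for $\nu<\infty$, and at most $C\e^{-\Omega^2/4}$ for $\nu=\infty$.

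Using $\mu\ge c$, we conclude that \eqref{eq:B} holds with
\[
\zeta=Cn^3\e^{-R^2/2}+\begin{cases}Cr\,(Dh)^{2\nu+d},&\nu<\infty,\\ Cr\,\e^{-R^2/4},&\nu=\infty.\end{cases}
\]
For large $C_2$, the exponential terms add up to at most $\gamma^{-1}$. Since $rh^{2\nu+d}=r^{-2\nu/d}$, this proves the lemma.

\end{document}
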